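# Error Bounds for Approximate Policy Iteration via Adaptive Aggregations: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Abate, Češka and Kwiatkowska (ATVA 2016), which bounds the error of evaluating a policy on an aggregated finite Markov decision process with non-negative rewards and discount factor $\gamma$. The inequality is false as printed, for every $\gamma\in(0,1)$. We prove a corrected bound from one identity and one contraction step. It is attained for every $\gamma$, and is never larger than the bound obtained by completing the original proof sketch. It implies the printed inequality once the last increment is measured in the maximum norm and, for $\gamma>1/2$, the right-hand side is multiplied by $\gamma/(1-\gamma)$. This factor cannot be lowered. When the policy is unchanged by an exact policy update, the same quantity also bounds the distance from the computed values to the optimal ones.

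## 1 Introduction

Dynamic programming solves a discounted Markov decision process (MDP) by repeated updates of a value function, at a cost that grows with the number of states. State-space aggregation lowers this cost by storing one value per cluster of states. The computed values are then approximate, and an algorithm that refines its clusters needs an error bound that is cheap to evaluate.

Abate, Češka and Kwiatkowska [1] propose such an algorithm, a form of policy iteration that evaluates policies on the aggregated model and updates them on the concrete one. Their Theorem 1 bounds the evaluation error, and their Theorem 2 turns this into a sub-optimality bound. The proof of Theorem 1 is a sketch. It compares the aggregated iterates with a second sequence of concrete iterates, accumulates three kinds of error along the run, and adds a stopping bound for the concrete sequence.

In this work we show that the last update alone suffices. We also show that neither theorem holds in general as printed. What we prove are therefore corrected statements, together with conditions under which the printed ones follow.

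**Key Contributions.** For finite MDPs with non-negative rewards and initial values, we obtain the following.

- We prove a corrected evaluation bound for every discount factor, partition and positive number of updates (Theorem 1). The proof needs no second sequence, no induction and no stopping bound.
- We recover the printed evaluation bound verbatim for all sufficiently long evaluations, provided that its aggregation term does not tend to zero (Corollary 1).
- For a steady-state policy, we show that the same bound controls the distance to the optimal value function (Theorem 2). The printed sub-optimality bound follows if $\gamma\ge1/3$ and the evaluation error in it is replaced by our bound on that error.
- We give small examples that refute the printed statements and attain the corrected bounds (Sect. 4).

**Related Work.** Bounding the distance to the fixed point of a contraction by a residual is classical; see Denardo [4] and Williams and Baird [11]. The factor $2\gamma/(1-\gamma)$ for the loss of a greedy policy appears in Singh and Yee [9] and, for convergent approximate policy iteration, in Bertsekas [2]. Whitt [10] bounds the error of aggregated dynamic programs, and Bertsekas and Castañon [3] adapt the clusters during the computation.

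The closest results apply the residual principle to the optimal value function of an aggregated model. Forghieri et al. [5] and Rosas [8, Theorem 1] split the residual into an abstract residual and an abstraction error. Guan et al. [6, Corollary 3] use the concrete residual of the abstract fixed point. Our argument follows the same principle, which we do not claim as new. Our contribution is to observe that the constants of [1] bound the residual directly, so that this principle replaces the whole analysis over the run and corrects its conclusion. We know of no earlier correction of these theorems, nor of any proof besides the arguments outlined in [1].

## 2 Notations and Problem Setup

**Model.** An MDP has a finite state space $S$, a finite action space $A$, and a stochastic matrix $P_a$ for each $a\in A$. We fix a reward function $g:S\times A\to[0,\infty)$ and a discount factor $\gamma\in(0,1)$. For a policy $\mu:S\to A$ we write
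$$g_\mu(s)=g(s,\mu(s)),\qquad P_\mu(s,s')=P_{\mu(s)}(s,s'),\qquad P_\mu(s,C)=\sum_{s'\in C}P_\mu(s,s').$$
Throughout, $\|\cdot\|$ is the maximum norm.

**Dynamic Programming.** For $f:S\to\mathbb R$, let
$$T_\mu f=g_\mu+\gamma P_\mu f,\qquad (Tf)(s)=\max_{a\in A}\{g(s,a)+\gamma(P_af)(s)\}.$$
Neither averaging nor taking a maximum increases distances in this norm, so
$$\|T_\mu f-T_\mu h\|\le\gamma\|f-h\|,\qquad \|Tf-Th\|\le\gamma\|f-h\|. \tag{1}$$
The unique fixed points of $T_\mu$ and $T$ are the value $J_\mu$ of the policy and the optimal value $J^*$, respectively [7, Chapter 6]. We use no other external result.

## 3 New Error Bounds for Approximate Policy Iteration

### 3.1 State-Space Aggregation

Consider one evaluation step of the scheme in [1]. Its inputs are a policy $\mu$, a partition $S_1,\dots,S_m$ of $S$, an initial function $J:S\to[0,\infty)$, and a number $N\ge1$ of updates. In [1] the policy, initial function and number of updates are called $\mu_k$, $J_k$ and $m_k$.

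Let $\bar g(i)$, $\bar P(i,j)$ and $\bar J^0(i)$ be the averages over $s\in S_i$ of $g_\mu(s)$, $P_\mu(s,S_j)$ and $J(s)$. The scheme computes
$$\bar J^{t+1}=\bar g+\gamma\bar P\bar J^t,\qquad \tilde J^t(s)=\bar J^t(i)\quad(s\in S_i),$$
and returns $\tilde J^N$. All these iterates are non-negative.

The policy is then updated on the concrete model. We call $\mu$ a *steady-state policy* if the update can leave it unchanged, that is, if $T_\mu\tilde J^N=T\tilde J^N$.

### 3.2 Quantification of the Error

The constants $X$, $Y$, $Z^j$ and $\mathcal B$ below are those of [1]. The discount factor is written $\alpha$ in the formula for $\mathcal B$ there.

**Definition 1.** *Let $X=\|J-\tilde J^0\|$, and set*
$$Y_i=\max_{s\in S_i}|g_\mu(s)-\bar g(i)|,\qquad Z_i^j=\max_{s\in S_i}|P_\mu(s,S_j)-\bar P(i,j)|,\qquad D_i=|\bar J^N(i)-\bar J^{N-1}(i)|.$$
*Write $Y$, $Z^j$ and $D$ for their maxima over $i$. Finally, let*
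$$z_t=\sum_{j=1}^m Z^j\bar J^t(j),\qquad \mathcal B(N)=\sum_{t=0}^N\gamma^tY+\gamma^NX+\sum_{t=0}^N\gamma^{N-t}z_t .$$

Theorem 1 of [1] asserts that
$$|\tilde J^N(s)-J_\mu(s)|\le 2\mathcal B(N)+\mathcal B(N-1)+\big(\tilde J^N(s)-\tilde J^{N-1}(s)\big). \tag{P1}$$
Example 1 below refutes (P1) for every $\gamma$ and $N$. We prove the following instead.

**Theorem 1 (Error Bound on Approximate Policy Evaluation).** *In the setting of Sect. 3.1,*
$$\|\tilde J^N-J_\mu\|\le\beta:=\frac{Y+\gamma z_{N-1}+\gamma D}{1-\gamma}. \tag{2}$$
*In particular,*
$$\|\tilde J^N-J_\mu\|\le\max\Big\{1,\frac{\gamma}{1-\gamma}\Big\}\,\big(2\mathcal B(N)+\mathcal B(N-1)+D\big). \tag{3}$$

*Proof.* Put $U=\tilde J^{N-1}$ and $V=\tilde J^N$. Since $U$ is constant on clusters, for $s\in S_i$ we have
$$(T_\mu U-V)(s)=g_\mu(s)-\bar g(i)+\gamma\sum_{j=1}^m\big(P_\mu(s,S_j)-\bar P(i,j)\big)\bar J^{N-1}(j). \tag{4}$$
Hence $\|T_\mu U-V\|\le Y+\gamma z_{N-1}$. By (1),
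$$\|T_\mu V-V\|\le\gamma\|V-U\|+\|T_\mu U-V\|\le(1-\gamma)\beta. \tag{5}$$
Since $J_\mu=T_\mu J_\mu$, it follows that $\|J_\mu-V\|\le\gamma\|J_\mu-V\|+(1-\gamma)\beta$, which is (2).

For (3), note that $Y$ and $\gamma z_{N-1}$ are two of the non-negative summands of $\mathcal B(N)$. Thus $\beta\le(\mathcal B(N)+\gamma D)/(1-\gamma)$. The maximum in (3) is at least $\gamma/(1-\gamma)$, and also at least the mean $1/(2(1-\gamma))$ of its two arguments. ∎

*Remark 1.* No strength is lost with respect to the argument sketched in [1], which can be completed as follows. The identity (4) holds at every update, so the errors $e_t=\|\tilde J^t-T_\mu^tJ\|$ satisfy $e_0=X$ and $e_{t+1}\le\gamma e_t+Y+\gamma z_t$. Induction gives $e_t\le\mathcal B(t)$. The usual stopping bound, a consequence of (1), reads
$$\|T_\mu^NJ-J_\mu\|\le\frac{\gamma}{1-\gamma}\,\|T_\mu^NJ-T_\mu^{N-1}J\|.$$
Passing from the concrete iterates to the aggregated ones yields
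$$\|\tilde J^N-J_\mu\|\le\mathcal B(N)+\frac{\gamma}{1-\gamma}\big(\mathcal B(N)+\mathcal B(N-1)+D\big). \tag{6}$$
Statement (P1) is (6) with the factor $\gamma/(1-\gamma)$ omitted and with $D$ replaced by the signed increment at $s$. The right-hand side of (6) is at least $(\mathcal B(N)+\gamma D)/(1-\gamma)$, and hence at least $\beta$. So (2) implies (6) for every $\gamma$.

For $\gamma\le1/2$, inequality (3) is the printed one with the increment taken in norm. For long evaluations we can often dispense with both corrections.

**Corollary 1 (The Printed Bound for Long Evaluations).** *Fix the model, $\mu$, $J$ and the partition. Then $L=\lim_{N\to\infty}\mathcal B(N)$ exists. If $L>0$, then (P1) holds at every state for all sufficiently large $N$.*

*Proof.* The matrix $\bar P$ is stochastic, so $\bar J^t$ converges. Hence $D\to0$, and $z_t$ has a limit $z_\infty$. Summing the geometric weights gives $L=(Y+z_\infty)/(1-\gamma)$. The right-hand side of (P1) tends to $3L$ at each of the finitely many states, whereas $\beta$ tends to $(Y+\gamma z_\infty)/(1-\gamma)\le L$. ∎

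We now turn to sub-optimality. Let $\delta$ be the largest evaluation error over all states and all evaluation steps of a run that ends in a steady-state policy. Theorem 2 of [1] asserts that the last evaluation satisfies
$$\|\tilde J^N-J^*\|\le\frac{2\gamma\delta}{1-\gamma}. \tag{P2}$$
Example 4 refutes this. The residual estimate (5) also gives the correct statement.

**Theorem 2 (Bounds on Sub-optimality).** *Suppose that $\mu$ is a steady-state policy, and let $\varepsilon=\|\tilde J^N-J_\mu\|$. Then*
$$\|\tilde J^N-J^*\|\le\min\Big\{\beta,\ \frac{(1+\gamma)\varepsilon}{1-\gamma}\Big\},\qquad \|J_\mu-J^*\|\le2\gamma\min\Big\{\beta,\ \frac{\varepsilon}{1-\gamma}\Big\}. \tag{7}$$

*Proof.* Let $V=\tilde J^N$ and $\rho=\|T_\mu V-V\|$. By (5), $\rho\le(1-\gamma)\beta$. Also $\rho\le\|T_\mu V-T_\mu J_\mu\|+\|J_\mu-V\|\le(1+\gamma)\varepsilon$. Since $TV=T_\mu V$,
$$\|J^*-V\|\le\|TJ^*-TV\|+\rho\le\gamma\|J^*-V\|+\rho,$$
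which proves the first inequality. For the second, write
$$J^*-J_\mu=(TJ^*-TV)+(T_\mu V-T_\mu J_\mu).$$
The norm of the right-hand side is at most $\gamma(\|J^*-V\|+\varepsilon)$. Now apply the first inequality and $\varepsilon\le\beta$. ∎

*Remark 2.* As $\varepsilon\le\delta$, statement (P2) becomes true if $\tilde J^N$ is replaced by $J_\mu$, which is the classical form [2,9]. It also becomes true if $2\gamma$ is replaced by $1+\gamma$. Finally, an implementation knows only a bound on the evaluation error. If $\delta$ is read as any number at least $\beta$, and $\gamma\ge1/3$, then (P2) holds as printed, because $2\gamma/(1-\gamma)\ge1$.

### 3.3 State-Dependent Matrix Bounds

Adaptive refinement needs a separate bound for each cluster. The identity (4) supplies one.

**Proposition 1.** *Suppose that $|\tilde J^N-J_\mu|\le E_i$ on $S_i$, for every $i$. Then the same holds with $E_i$ replaced by*
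$$E_i'=Y_i+\gamma\sum_{j=1}^m Z_i^j\bar J^{N-1}(j)+\gamma\sum_{j=1}^m\big(\bar P(i,j)+Z_i^j\big)(E_j+D_j).$$

*Proof.* With $U$ and $V$ as before, $J_\mu-V=(T_\mu U-V)+\gamma P_\mu(J_\mu-U)$. Bound the first term by (4). For the second, use $|J_\mu-U|\le E_j+D_j$ on $S_j$, and $P_\mu(s,S_j)\le\bar P(i,j)+Z_i^j$ for $s\in S_i$. ∎

One may start from $E_i=\beta$ and repeatedly replace $E_i$ by $\min\{E_i,E_i'\}$. Every iterate is a valid bound. Once the constants of Definition 1 are known, the computation involves only the abstract model.

## 4 Evaluation on Examples

### 4.1 Policy Evaluation

The models in this subsection have a single action.

**Example 1 (Delayed Reward).** Fix any $\gamma$ and $N\ge1$. Take a deterministic path $s_0\to s_1\to\dots\to s_{N+1}$ whose last state is absorbing. The reward is $1$ at $s_{N+1}$ and $0$ elsewhere. Use singleton clusters and $J=g_\mu$, the initialisation of [1].

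Then $X=Y=Z^j=0$, so $\mathcal B$ vanishes, and $\tilde J^t=\sum_{u=0}^t\gamma^uP_\mu^ug_\mu$. Therefore
$$\tilde J^N(s_0)=\tilde J^{N-1}(s_0)=0,\qquad D=\gamma^N,\qquad J_\mu(s_0)=\frac{\gamma^{N+1}}{1-\gamma}=\beta.$$
At $s_0$, the right-hand side of (P1) is zero and its left-hand side is positive. Equality holds in (2), and also in (3) when $\gamma\ge1/2$. So for $\gamma>1/2$ the factor in (3) cannot be lowered.

Since $D$ is arbitrarily small for large $N$, a stopping tolerance does not exclude this example. Moreover $J^*=J_\mu$, so for $\gamma<1/3$ statement (P2) fails even with $\delta=\beta$.

**Example 2 (Unequal Rewards).** Correcting only the last term of (P1) is not enough. Place two absorbing states, with rewards $0$ and $2$, in one cluster, and let $J\equiv1/(1-\gamma)$. Every iterate equals $J$, so $X=D=z_t=0$ and $Y=1$. The error is $1/(1-\gamma)=\beta$, whereas
$$2\mathcal B(N)+\mathcal B(N-1)\le3N+2.$$
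For $\gamma>1-1/(3N+2)$ the error exceeds this quantity, whatever multiple of $D$ is added.

**Example 3 (All Three Terms).** Let $S_1=\{a,a'\}$ and $S_2=\{b,b'\}$. States $a$ and $b$ move to $b$, and states $a'$ and $b'$ move to $a'$. The rewards at $a,a',b,b'$ are $2,0,3,1$. Let $J$ be the indicator of $S_2$, and take $N=1$.

All entries of $\bar P$ and all $Z^j$ equal $1/2$, and $\bar J^1=(1+\gamma/2,\ 2+\gamma/2)$. Hence $Y=1$, $z_0=1/2$ and $D=1+\gamma/2$. The error at $b$ is
$$\frac3{1-\gamma}-2-\frac\gamma2=\frac{(1+\gamma)(1+\gamma/2)}{1-\gamma}=\beta.$$
Thus, for every $\gamma$, none of the three coefficients in (2) can be lowered while the other two are kept.

### 4.2 Steady-State Policies

**Example 4.** Let $n\ge3$ and $\gamma=1-2/n$, and place the states $s_1,\dots,s_n$ in one cluster. The states $s_2,\dots,s_n$ are absorbing with reward $0$. At $s_1$ the reward is $1$, and one may either stay or move to $s_2$. Let $\mu$ move, and start the run from $\mu$ and $J\equiv1/2$.

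Since $1/n+\gamma/2=1/2$, every iterate is the constant $1/2$. Both actions are then greedy, so $\mu$ is a steady-state policy. We have $J_\mu=(1,0,\dots,0)$, so $\delta=\varepsilon=1/2$, and $J^*=(1/(1-\gamma),0,\dots,0)$. Consequently
$$\|\tilde J^N-J^*\|=\frac{(1+\gamma)\varepsilon}{1-\gamma}>\frac{2\gamma\delta}{1-\gamma},\qquad \|J_\mu-J^*\|=\frac{2\gamma\varepsilon}{1-\gamma}.$$
So (P2) fails, and both inequalities in (7) are equalities. For $\gamma=0.8$ the error is $4.5$, against a printed bound of $4$. The tie between actions is inessential: slightly lowering the reward for staying removes it and preserves the violation.

### 4.3 Discussion

The corrections concern the guarantees of [1], and the updates performed by the scheme need no change. The bound $\beta$ uses only constants that the scheme already stores, together with its last two iterates. We have not repeated the experiments of [1]. We make no claim about the matrix bounds in Sect. 3.3 of that paper, or about its remark on runs that reach no steady state.

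## 5 Conclusions and Future Work

We have shown that the two theorems of [1] fail as printed, and that corrected versions with attained bounds follow from one estimate on the residual of the last aggregated update. The corrected evaluation bound is at least as strong as the one delivered by completing the original sketch. It remains to be tested how well Proposition 1 guides the refinement of clusters on large models.
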